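\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{{\mathsf P}}
\newcommand{\Q}{{\mathsf Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Ebar}{\overline{\mathcal E}}
\newcommand{\Kcal}{{\mathcal K}}
\newcommand{\Mcal}{{\mathcal M}}
\newcommand{\Pcal}{{\mathcal P}}
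\newcommand{\Qcal}{{\mathcal Q}}
\newcommand{\Ucal}{{\mathcal U}}
\newcommand{\Vcal}{{\mathcal V}}
\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\emp}{\widehat\mu_n}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Hypotheses that cannot be overfitted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The e-variables for a hypothesis generated by constraints are known explicitly for finitely many constraints and for a few special infinite families. In general they are known only through an abstract weak closure. We determine when that closure can be replaced by pointwise limits. For countably many constraints satisfying a constraint qualification, the criterion is a law of large numbers: the empirical distribution of a sample from the null must approach the null hypothesis in total variation. We prove that this is equivalent to each of the following: pointwise limits of e-variables are dominated by e-variables; validity can be checked on finite sets and a parameterized complete class exists; a covering condition of Wald type holds; and the best bounded bet in hindsight has the optimal population growth rate under every ergodic alternative. Compactness, the traditional assumption in consistency proofs for likelihood methods, is therefore necessary here in a one-sided form. No entropy or Glivenko--Cantelli condition is placed on the constraints. We also find all admissible e-variables for sub-Gaussian vectors, and show that every time-uniform bound for sub-$\psi$ processes follows from the method of mixtures.
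\end{abstract}

\section{Introduction}

Let $\Phi$ be a family of real-valued measurable functions on a sample space $\Xcal$, and let $\Mcal_1$ be the set of probability measures on $\Xcal$. Writing $\mu(f)=\int f\,d\mu$, the hypothesis generated by $\Phi$ and its set of e-variables are
\begin{align*}
\Pcal&=\{\mu\in\Mcal_1\colon \mu(|g|)<\infty\text{ and }\mu(g)\le0\text{ for all }g\in\Phi\},\\
\Ecal&=\{\text{measurable }h\colon\Xcal\to[0,\infty]\text{ with }\mu(h)\le1\text{ for all }\mu\in\Pcal\}.
\end{align*}
A level-$\alpha$ test divided by $\alpha$ is an e-variable, so to know $\Ecal$ is to know every valid test.

The obvious e-variables are the nonnegative functions $1+g$, where $g$ is a conic combination of constraints. \citet[Theorem~2.2]{LRR} show that all others arise from conic combinations through domination and closure in a weak topology. That theorem does not say what the limits look like. For finitely many constraints, and for one-sided sub-$\psi$ distributions, they prove much more: every e-variable is dominated by a member of an explicit compact family. Their results on admissible and optimal e-variables for these hypotheses rest on this. The two cases have separate proofs, and leave open which other hypotheses behave in the same way. The results of \citet{Cle24,Cle26} concern finitely many constraints. \citet{WR} treat two countably generated hypotheses by direct arguments and leave a general treatment to future work.

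A seemingly different question arises when e-variables are used on data $X_1,\ldots,X_n$. The usual benchmark is the wealth of the best bet in hindsight,
\[
\sup_{h\in\Ecal}\ \prod_{i=1}^n h(X_i).
\]
This is the target of universal portfolios \citep{Cov}. Its normalized logarithm is the $\KL_{\inf}$ statistic of the bandit literature \citep{HT}, a variant of empirical likelihood \citep{Owe}. With infinitely many constraints the benchmark can overfit: it may grow exponentially although the null is true. The standard way to exclude this, going back to \citet{Wal} and \citet{KW}, is to assume compactness.

In this paper we show that the two questions have the same answer. Call $\Pcal$ \emph{empirically stable} if the empirical distribution $\emp$ of an i.i.d.\ sample from any $\mu\in\Pcal$ satisfies
\[
\inf_{\nu\in\Pcal}\dtv(\emp,\nu)\to0\quad\text{almost surely.}
\]
For countable $\Phi$ satisfying a constraint qualification, this property is necessary and sufficient for $\Ecal$ to be described by pointwise limits of conic combinations. It is also necessary and sufficient for the hindsight benchmark to be consistent. The condition involves only i.i.d.\ samples from the null, and has no rate and no uniformity in it. Yet it yields a compact family dominating all e-variables, consistency under every ergodic alternative, and exponential error bounds.

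The closest earlier results belong to the theory of \citet{Ros} and \citet{BFT}. Building on that theory, \citet{vH} proves that a separable bounded class is universally Glivenko--Cantelli if and only if its bracketing numbers are finite under every distribution. Those theorems concern two-sided convergence, uniformly over a given class. For a fixed distribution, uniform convergence is characterized by \citet{Tal}, and its one-sided form by Vapnik and Chervonenkis \citep[see][Chapter~3]{Vap}. Empirical stability controls only the optimal value of a convex problem, and is strictly weaker. Example~\ref{ex_nonmeas} is an empirically stable hypothesis for which every complete class has nonmeasurable cluster points, so the two-sided theory cannot be applied to it. We use the Cantor set constructions of that theory, but carry them out in a space of null distributions with marked atoms.

\paragraph{Paper outline.} Section~\ref{S_stable} states the main result, Theorem~\ref{T_main}. Section~\ref{S_dich} proves the dichotomy behind it, Theorem~\ref{T_env}, and Section~\ref{S_proof} completes the proof. Sections~\ref{S_rep} and~\ref{S_EL} draw the consequences for the form of e-variables and for empirical likelihood. Sections~\ref{S_ex}--\ref{S_subG} treat specific hypotheses; the main results there are Corollary~\ref{C_boundary} and Theorem~\ref{T_subG}. Section~\ref{S_sum} lists open problems, and Appendix~\ref{S_app} states the facts from descriptive set theory that we use.

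\paragraph{Notation.} Throughout, $\Xcal$ is a standard Borel space, $\Phi$ is countable, and $\Pcal\neq\emptyset$. The set of finite conic combinations of constraints is $\cone(\Phi)$. We put $\dtv(\Q,\Pcal)=\inf_{\mu\in\Pcal}\sup_A|\Q(A)-\mu(A)|$ and $0\cdot\infty=0$. A set is negligible if it is null under every $\mu\in\Pcal$, and ``quasi-surely'' means outside such a set. Domination is pointwise unless stated otherwise. Sets of functions carry the topology of pointwise convergence, in which $[0,\infty]^\Xcal$ is compact. ``Almost surely'' means outside a measurable null set, and probabilities of possibly nonmeasurable events are outer probabilities. Finally, $\Omega=\{0,1\}^\N$.

\section{Empirically stable hypotheses}\label{S_stable}

\begin{definition}
A function $u\colon\Xcal\to[0,\infty]$, not necessarily measurable, is \emph{finitely valid} if $u\bm1_A\in\Ecal$ for every finite $A\subset\Xcal$. The set of these functions is denoted by $\Ebar$.
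\end{definition}

The inequalities $\sum_{x\in A}\mu(\{x\})u(x)\le1$ define closed sets, and $u$ is the limit of the net $u\bm1_A$. Hence $\Ebar$ is the pointwise closure of $\Ecal$, and it is compact.

We call the members of $\Ecal_\Phi=\{1+g\colon g\in\cone(\Phi),\ g\ge-1\}$ \emph{elementary} e-variables. Since subsets of Euclidean spaces are separable, we may fix a sequence $(\ell_n)_{n\in\N}$ in $\Ecal_\Phi$ such that every elementary e-variable is the pointwise limit of a sequence of its terms. Our constraint qualification asks that elementary e-variables capture a fixed fraction of any expected gain.

\begin{definition}
The set $\Phi$ is \emph{regular}, with constant $\gamma\in(0,1]$, if
\begin{equation}\label{eq_reg}
\sup_{\ell\in\Ecal_\Phi}\Q(\ell)-1\ \ge\ \gamma\,(\Q(h)-1)
\end{equation}
for all $h\in\Ecal$ and all finitely supported $\Q\in\Mcal_1$. It is \emph{exact} if \eqref{eq_reg} holds with $\gamma=1$ for all $h\in\Ecal$ and all $\Q\in\Mcal_1$.
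\end{definition}

Both of the usual qualifications of convex duality, strict feasibility and coercivity, are sufficient.

\begin{lemma}\label{L_CQ}
\begin{enumerate}
\item\label{CQ_1} Suppose there are $c>0$, $\gamma\in(0,1]$ and $\nu_0\in\Pcal$ such that $g\ge-c$ and $\nu_0(g)\le-\gamma c$ for all $g\in\Phi$. Then $\Phi$ is regular with constant $\gamma$, and exact if $\gamma=1$.
\item\label{CQ_2} Suppose $\Xcal$ is Polish, each $g\in\Phi$ is lower semicontinuous and bounded below, and some $g_0\in\cone(\Phi)$ has compact sublevel sets. Then $\Phi$ is exact.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\Q\in\Mcal_1$ and $h\in\Ecal$, and put $L=\sup_{\ell\in\Ecal_\Phi}\Q(\ell)\ge1$. We may assume $L<\infty$.

\ref{CQ_1}: Since $1+g/c$ is elementary, $\Q(g)\le c(L-1)$ for all $g\in\Phi$. The measure $\gamma\Q+(L-1)\nu_0$ is therefore a multiple of a member of $\Pcal$. Its mass is $\gamma+L-1$, so $\gamma\Q(h)\le\gamma+L-1$. This is \eqref{eq_reg}.

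\ref{CQ_2}: Put $\nu=\Q/L$ and $m=1-1/L$. Let $g\in\cone(\Phi)$, and note that $\inf g\le0$ because $\Pcal\ne\emptyset$. For $a>-\inf g$ the function $1+g/a$ is elementary, so $\nu(g)\le ma$. Hence
\begin{equation}\label{eq_inf}
\nu(g)+m\inf g\le0,\qquad g\in\cone(\Phi).
\end{equation}
If $m=0$, this gives $\Q\in\Pcal$ and we are done. Otherwise consider the weakly closed sets $\{\rho\in\Mcal_1\colon\nu(g)+m\rho(g)\le\varepsilon\}$, for $g\in\cone(\Phi)$ and $\varepsilon>0$. They have the finite intersection property. If not, for some $g_1,\ldots,g_d$ and $\varepsilon$, the convex hull of the vectors $(\nu(g_i)+mg_i(x))_{i\le d}$, $x\in\Xcal$, would miss $(-\infty,\varepsilon)^d$. A separating hyperplane would then give a convex combination of the $g_i$ violating \eqref{eq_inf}. The sets with $g=g_0$ are compact by Prokhorov's theorem, so some $\rho$ lies in all the sets. Then $\nu+m\rho\in\Pcal$, and $\Q(h)\le L$ follows.
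\end{proof}

Given $\gamma$, define $T(f)=1+(f-1)/\gamma$ and
\begin{equation}\label{eq_A}
\Acal=\big\{f\ge0\colon f\text{ is in the pointwise closure of }\{1+g\colon g\in\cone(\Phi),\ g\ge-1/\gamma\}\big\},
\end{equation}
where the value $\infty$ is allowed. The inner set is $T(\Ecal_\Phi)$. Thus $\Acal$ is compact, and for $\gamma=1$ it is simply the closure of $\Ecal_\Phi$. It is the general counterpart of the affine functions and exponential mixtures of \citet{LRR}. Regularity ensures that it is large enough.

\begin{lemma}\label{L_dom}
If $\Phi$ is regular, then every $u\in\Ebar$ is dominated by a member of $\Acal$.
\end{lemma}

\begin{proof}
Fix a nonempty finite set $A$ and $M,\varepsilon\in(0,\infty)$, and put $f=1-\gamma+\gamma(u\wedge M)-\varepsilon$. Some $\ell\in\Ecal_\Phi$ satisfies $\ell>f$ on $A$. Otherwise, separation in $\R^A$ would give a probability measure $\Q$ on $A$ with $\Q(\ell)\le\Q(f)$ for all $\ell\in\Ecal_\Phi$, contradicting \eqref{eq_reg} for $h=(u\wedge M)\bm1_A$. By compactness, the closure of $\Ecal_\Phi$ contains a function $\ell^*\ge1-\gamma+\gamma u$. Then $T(\ell^*)\ge u\ge0$.
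\end{proof}

The difficulty lies in the other direction. Members of $\Acal$ are limits of nets, so they need not be measurable, and Fatou's lemma does not apply to them.

\begin{definition}
The hypothesis $\Pcal$ is \emph{empirically stable} if $\dtv(\emp,\Pcal)\to0$ almost surely whenever $X_1,X_2,\ldots$ are i.i.d.\ with law in $\Pcal$. Here $\emp=\frac1n\sum_{i=1}^n\delta_{X_i}$.
\end{definition}

Three more notions enter the main theorem. A subset of $\Ecal$ is a \emph{complete class} if every e-variable is quasi-surely dominated by one of its members. It is \emph{parameterized} if it is contained in $\{F(\theta,\cdot)\colon\theta\in\Theta\}$ for some standard Borel space $\Theta$ and Borel map $F\colon\Theta\times\Xcal\to[0,\infty]$. The space $\Theta$ may be infinite-dimensional, for instance a space of priors. Lastly, the optimal \emph{growth rate} is
\[
G_M(\Q)=\sup_{h\in\Ecal}\Q(\log(h\wedge M)),\quad M\in(1,\infty),\qquad G_\infty(\Q)=\sup_{M<\infty}G_M(\Q).
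\]
Thus $nG_M(\emp)$ is the log-wealth of the best bet in hindsight, with payoffs capped at $M$. The cap is removed in Section~\ref{S_EL}.

\begin{theorem}\label{T_main}
If $\Phi$ is regular, the following are equivalent.
\begin{enumerate}
\item\label{m1} $\Pcal$ is empirically stable.
\item\label{m2} Every $u\in\Ebar$ is dominated by an e-variable.
\item\label{m3} Every Borel function in $\Ebar$ is an e-variable, and there is a parameterized complete class.
\item\label{m4} For all $\Q\in\Mcal_1$ and $\varepsilon>0$ there are finitely many e-variables $b_j$, and Borel sets $A_j$ with $\Q(A_j)<\varepsilon$, such that every $h\in\Ecal$ satisfies $h\le b_j+\varepsilon$ on $\Xcal\setminus A_j$ for some $j$.
\item\label{m5} For every stationary ergodic sequence $X_1,X_2,\ldots$, with any marginal $\Q$, and every $M\in(1,\infty)$, we have $G_M(\emp)\to G_M(\Q)$ almost surely.
\end{enumerate}
If $\Phi$ is exact, they are also equivalent to the following.
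\begin{enumerate}[resume]
\item\label{m6} There is an e-process $(Y_n)$ for i.i.d.\ sampling from $\Pcal$ such that, for every i.i.d.\ sequence and every $M\in(1,\infty)$,
\[
\liminf_{n\to\infty}\Big(\frac1n\log Y_n-G_M(\emp)\Big)\ge0\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

In \ref{m6}, an e-process is a nonnegative adapted process whose mean at each finite stopping time is at most one under each null. The following examples delimit the theorem.

\begin{example}\label{ex_fail}
Neither half of \ref{m3} implies the other. Both constraint sets below are exact by Lemma~\ref{L_CQ}\ref{CQ_2}.

On $[0,1]$, the constraints $\pm(x^m-\frac1{m+1})$, $m\in\N$, generate the uniform distribution alone. Every e-variable agrees almost everywhere with the upper limit of a sequence of rational polynomials, so there is a parameterized complete class. But every nonnegative function is finitely valid.

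On $[-1,1]$, the constraints $\pm x^{2m-1}$, $m\in\N$, generate the symmetric distributions. Validity means $h(x)+h(-x)\le2$ and can be checked on finite sets. For uniform data $\dtv(\emp,\Pcal)=1/2$, so the theorem shows that no parameterized complete class exists. The arbitrary measurable function in the description of \citet[Theorem~5.5]{LRR} is thus unavoidable.
\end{example}

\begin{example}\label{ex_nonmeas}
Let $\Xcal$ be the disjoint union of $\Omega$ and $\{0,1,2,\ldots\}$. Put $A_0=\Omega$ and $A_m=\{\omega\in\Omega\colon\omega_m=1\}\cup\{m\}$ for $m\ge1$, and impose $\mu(A_m)\le1/2$ for all $m\ge0$. The constraints $2\cdot\bm1_{A_m}-1$ are exact by Lemma~\ref{L_CQ}\ref{CQ_1} with $\nu_0=\delta_0$. Since $A_m\subset\Omega\cup\{N,N+1,\ldots\}$ for $m\ge N$, we have $\limsup_n\sup_m\emp(A_m)\le1/2$ under every null. Moving a vanishing fraction of the mass of $\emp$ to the point $0$ gives a member of $\Pcal$. Hence $\Pcal$ is empirically stable.

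Let $h_m=2\cdot\bm1_{A_m}$ for $m\ge1$. Every point $x$ is charged by a null under which $h_m$ has mean one: take $(\delta_x+\delta_0)/2$ if $x\in A_m$, and $(\delta_x+\delta_m)/2$ otherwise. So every complete class contains every $h_m$. On $\Omega$, each cluster point of $(h_m)$ is twice the indicator of a nonprincipal ultrafilter, and is nonmeasurable. No complete class is therefore contained in a pointwise compact set of measurable functions.
\end{example}

\begin{remark}
Countability of $\Phi$ cannot be dropped. Adapting an example of \citet{AN}, require $\mu(O)\le1/2$ for every orbit $O$ of an irrational rotation of the circle. Lemma~\ref{L_CQ}\ref{CQ_1} applies with the uniform distribution as $\nu_0$. An i.i.d.\ sample visits each orbit of measure zero at most once, which gives empirical stability. But the rotation process has uniform marginal and stays in one orbit, so \ref{m5} fails.
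\end{remark}

\section{A dichotomy for e-variables}\label{S_dich}

Under the symmetric hypothesis of Example~\ref{ex_fail}, one may bet on $x$ or on $-x$ but not on both, and the choice can be made separately for each $x$. We now isolate this feature. Regularity is not used in this section.

\begin{definition}\label{D_free}
A \emph{free family} consists of positive numbers $w_1,\ldots,w_k$ and $r_1,\ldots,r_k$ with $\sum_iw_ir_i>1$, and Borel maps $\omega\mapsto\mu_\omega\in\Pcal$ and $\omega\mapsto x_i(\omega)\in\Xcal$ on $\Omega$, such that:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item\label{fa} the points $x_1(\omega),\ldots,x_k(\omega)$ are distinct and $\mu_\omega(\{x_i(\omega)\})\ge w_i$ for all $i$;
\item\label{fb} $\sup_\omega\mu_\omega(|g|)<\infty$ for each $g\in\Phi$;
\item\label{fc} for every Borel map $\sigma\colon\Omega\to\{1,\ldots,k\}$ there is $h\in\Ecal$ with
\begin{equation}\label{eq_free}
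h\big(x_{\sigma(\omega)}(\omega)\big)\ge r_{\sigma(\omega)}\quad\text{for all }\omega\in\Omega.
\end{equation}
\end{enumerate}
\end{definition}

By \ref{fa}, an e-variable cannot reach the levels $r_i$ at all $k$ atoms of the same $\mu_\omega$. By \ref{fc}, it can reach the level at one freely chosen atom of each. The next result shows that, in the absence of a free family, one can take upper envelopes of e-variables without losing finite validity.

\begin{theorem}\label{T_env}
Suppose there is no free family. Let $(h_n)_{n\in\N}$ be a sequence in $\Ecal$ and $\Ucal$ an ultrafilter on $\N$. Then there are sets $W_1\supset W_2\supset\cdots$ in $\Ucal$ such that the Borel function
\[
b=\inf_{j\in\N}\ \sup_{n\in W_j}h_n
\]
is finitely valid.
\end{theorem}

This is a one-sided analog of the bisequentiality of separable Rosenthal compacta, due to Pol and \citet{Deb}. The removal of small open sets in the proof is a standard device; compare the open graph dichotomy \citep{Fen}.

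\begin{proof}
Call $(w,r)$ a \emph{type} if $w$ and $r$ are vectors of positive rationals, of a common length $k$, with $\sum_iw_ir_i>1$. For a given type let
\[
Z=\big\{z=(\mu,x_1,\ldots,x_k)\colon\mu\in\Pcal,\ \text{the $x_i$ are distinct},\ \mu(\{x_i\})\ge w_i\text{ for all }i\big\}.
\]
As $\Phi$ is countable, $Z$ is a Borel subset of $\Mcal_1\times\Xcal^k$. Define
\[
B_{n,i}=\{z\in Z\colon h_n(x_i)>r_i\},\qquad S(W,i)=Z\setminus\bigcup_{n\in W}B_{n,i}.
\]
Call a subset of $Z$ \emph{small} if it is covered by countably many sets $S(W,i)$ with $W\in\Ucal$ and $i\le k$.

Suppose first that $Z$ is small for every type. There are countably many types, so the covers involve only countably many sets $W$. Choose $W_1\supset W_2\supset\cdots$ in $\Ucal$ such that each of these sets contains some $W_j$. Assume that the resulting $b$ is not finitely valid. Then $\sum_i\mu(\{x_i\})b(x_i)>1$ for some $\mu\in\Pcal$ and distinct $x_1,\ldots,x_k$, where we may take all terms positive. Choose a type with $w_i\le\mu(\{x_i\})$ and $r_i<b(x_i)$ for all $i$. The point $(\mu,x_1,\ldots,x_k)$ lies in a set $S(W,i)$ of the corresponding cover. This gives $b(x_i)\le\sup_{n\in W}h_n(x_i)\le r_i$, a contradiction.

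It remains to construct a free family when $Z$ is not small for some type. By Theorem~\ref{T_DST}\ref{D2}, $Z$ has a complete separable metric, generating its Borel sets, in which all the sets $B_{n,i}$ and $\{z\colon\mu(|g|)<m\}$, for $g\in\Phi$ and $m\in\N$, are open. By separability, the union of all small open sets is small. Its complement $F$ is thus closed and nonempty. No nonempty relatively open subset of $F$ is small, for if $O$ is open and $O\cap F$ is small, then $O$ is small and misses $F$.

Let $V\subset F$ be nonempty and relatively open, and let $i\le k$. The set $W=\{n\colon V\cap B_{n,i}=\emptyset\}$ satisfies $V\subset S(W,i)$, so $W\notin\Ucal$. Its complement therefore belongs to $\Ucal$. Since finite intersections of members of $\Ucal$ are nonempty, we obtain:
\begin{equation}\label{eq_hit}
\parbox{0.8\textwidth}{for any nonempty relatively open $V_1,\ldots,V_m\subset F$ and any $i_1,\ldots,i_m\le k$, there is a single $n$ with $V_j\cap B_{n,i_j}\ne\emptyset$ for all $j\le m$.}
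\end{equation}

We now construct nonempty relatively open sets $V_s\subset F$, indexed by finite binary strings, starting from $V_\emptyset=F$. Suppose the strings of length $l-1$ have been treated. For each such $s$, choose $V_{s0}$ and $V_{s1}$ with diameters at most $2^{-l}$ and with closures inside $V_s$. Then go through the finitely many maps $\tau\colon\{0,1\}^l\to\{1,\ldots,k\}$. For each of them, use \eqref{eq_hit} to find $n$ such that $V_s\cap B_{n,\tau(s)}\neq\emptyset$ for all $s\in\{0,1\}^l$, and replace $V_s$ by this intersection. At the end of the step,
\begin{equation}\label{eq_tau}
\text{for each }\tau\text{ there is }n\text{ with }V_s\subset B_{n,\tau(s)}\text{ for all }s\in\{0,1\}^l.
\end{equation}

By completeness, the sets $V_s$ along the initial segments of $\omega\in\Omega$ intersect in one point $z(\omega)=(\mu_\omega,x_1(\omega),\ldots,x_k(\omega))$, and $z$ is continuous. Property \ref{fa} holds by the definition of $Z$. Property \ref{fb} holds because the compact set $z(\Omega)$ is covered by the increasing open sets $\{\mu(|g|)<m\}$.

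A continuous map $\sigma\colon\Omega\to\{1,\ldots,k\}$ depends on finitely many coordinates, so by \eqref{eq_tau} some $h_n$ satisfies \eqref{eq_free}. Next, suppose $\sigma_m\to\sigma$ pointwise and $h^{(m)}\in\Ecal$ satisfies \eqref{eq_free} for $\sigma_m$. Then $\liminf_mh^{(m)}$ satisfies \eqref{eq_free} for $\sigma$, and it is an e-variable by Fatou's lemma. Theorem~\ref{T_DST}\ref{D3} now gives \ref{fc} for all Borel $\sigma$.
\end{proof}

\section{Proof of the main theorem}\label{S_proof}

The proof passes through the following condition:
\begin{equation}\label{eq_star}
\text{every Borel function in $\Ebar$ is an e-variable, and there is no free family.}\tag{$*$}
\end{equation}
A free family allows overfitting, which rules out \ref{m1}. It also allows a diagonal argument, which rules out \ref{m2} and \ref{m3}. Conversely, under \eqref{eq_star} the envelopes of Theorem~\ref{T_env} are e-variables, and they supply the dominating functions, the parameterization and the covering. We first record two facts about growth rates.

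\begin{lemma}\label{L_pinsker}
If $\Q$ is finitely supported, then $G_2(\Q)\ge\dtv(\Q,\Pcal)^2/4$.
\end{lemma}

\begin{proof}
Let $A$ be the support of $\Q$ and $d=\dtv(\Q,\Pcal)$. The distance from $\Q$ to $\mu$ is the maximum of $\Q(\varphi)-\mu(\varphi)$ over $\varphi\in[0,1]^A$, extended by zero off $A$. As $\Pcal$ is convex, the minimax theorem gives $\varphi$ with $\Q(\varphi)-a=d$, where $a=\sup_{\mu\in\Pcal}\mu(\varphi)$. The function $h=1+\frac d2(\varphi-a)$ is an e-variable with $|h-1|\le d/2\le1/2$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $\Q(\log h)\ge d^2/2-d^2/4$.
\end{proof}

\begin{lemma}\label{L_exact}
If $\Phi$ is exact, then for every $\Q\in\Mcal_1$ and $M\in(1,\infty)$ the supremum defining $G_M(\Q)$ may be restricted to the e-variables $t+(1-t)\ell_n$, with $n\in\N$ and rational $t\in(0,1)$.
\end{lemma}

\begin{proof}
Let $h\in\Ecal$ with $h\le M$. Let $D$ be the convex set of all $f\in L^1(\Q)$ that lie $\Q$-almost surely below an elementary e-variable. Suppose $h$ is not in the closure of $D$. Then some $\xi\in L^\infty(\Q)$ satisfies $\sup_{f\in D}\Q(\xi f)<\Q(\xi h)$, and $\xi\ge0$ because $D$ is closed downwards. By monotone convergence, the probability measure proportional to $\xi\,d\Q$ violates exactness. Hence $h$ is in the closure of $D$, and by bounded convergence $\inf_n\Q((h-\ell_n)^+)=0$. The function $y\mapsto\log((t+(1-t)y)\wedge M)$ is nondecreasing and Lipschitz on $[0,\infty)$, so
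\[
\sup_n\Q\big(\log((t+(1-t)\ell_n)\wedge M)\big)\ge\Q\big(\log(t+(1-t)h)\big)\ge\log(1-t)+\Q(\log h).
\]
Now let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_main}]
\ref{m1}$\Rightarrow$\eqref{eq_star}: Every e-variable $h\le M$ satisfies
\begin{equation}\label{eq_tv}
\emp(h)\le1+M\dtv(\emp,\Pcal).
\end{equation}
Let $u\in\Ebar$ be Borel, and sample from $\mu\in\Pcal$. Apply \eqref{eq_tv} to $(u\wedge M)\bm1_{\{X_1,\ldots,X_n\}}$, whose empirical mean is $\emp(u\wedge M)$. The strong law gives $\mu(u\wedge M)\le1$. Letting $M\to\infty$ shows that $u\in\Ecal$.

Now suppose a free family exists. Let $(\omega_j,X_j)$ be i.i.d.\ pairs, where $\omega_j$ is a sequence of fair coin tosses and $X_j$ has conditional law $\mu_{\omega_j}$. By \ref{fb} and Fubini's theorem, the law of $X_j$ belongs to $\Pcal$. Almost surely the $\omega_j$ are distinct. For such an outcome, define $\sigma(\omega_j)=i$ if $X_j=x_i(\omega_j)$, and $\sigma=1$ at all remaining points. This map is Borel. Take $h$ from \ref{fc} and truncate it at $M=\max_ir_i$. Then
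\[
h(X_j)\ge\sum_{i=1}^kr_i\bm1_{\{X_j=x_i(\omega_j)\}}\quad\text{for all }j.
\]
The right-hand sides are i.i.d.\ with mean at least $\sum_iw_ir_i$. By \eqref{eq_tv}, almost surely $\liminf_n\dtv(\emp,\Pcal)\ge(\sum_iw_ir_i-1)/M>0$. This contradicts \ref{m1}.

\smallskip
\ref{m2}$\Rightarrow$\eqref{eq_star}: The first half of \eqref{eq_star} is immediate. Suppose a free family exists. There are continuum many Borel functions, so we may write $\Ecal=\{h_\omega\colon\omega\in\Omega\}$. For each $\omega$, property \ref{fa} lets us choose $\sigma(\omega)$ with $h_\omega(x_{\sigma(\omega)}(\omega))<r_{\sigma(\omega)}$. On each finite subset of $\Omega$, $\sigma$ agrees with a Borel map. By \ref{fc} and the compactness of $\Ebar$, some $u\in\Ebar$ therefore satisfies \eqref{eq_free} for $\sigma$. No $h_\omega$ dominates $u$, which contradicts \ref{m2}.

\smallskip
\ref{m3}$\Rightarrow$\eqref{eq_star}: Suppose a free family exists, and let $F$ parameterize a complete class. By Theorem~\ref{T_DST}\ref{D4} we may take $\Theta=\Omega$. Let $\sigma(\omega)$ be the least $i$ with $F(\omega,x_i(\omega))<r_i$, or $1$ if there is none. This map is Borel, so \ref{fc} provides an e-variable $h$. By completeness there is $\omega$ such that $F(\omega,\cdot)$ is an e-variable dominating $h$ quasi-surely. For this $\omega$ an index $i$ as above exists, by \ref{fa}. At $x=x_{\sigma(\omega)}(\omega)$ we thus have $F(\omega,x)<r_{\sigma(\omega)}\le h(x)$. This is impossible, because $\mu_\omega$ charges $x$.

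\smallskip
\eqref{eq_star}$\Rightarrow$\ref{m2},\,\ref{m3},\,\ref{m4}: Let $\Kcal$ be the set of ultrafilters $\Ucal$ on $\N$ with $\lim_\Ucal\ell_n\ge1-\gamma$ pointwise. By Appendix~\ref{S_ultra}, $\Kcal$ is compact and
\[
\Acal=\{T(\textstyle\lim_\Ucal\ell_n)\colon\Ucal\in\Kcal\}.
\]
Fix $\Ucal\in\Kcal$ and apply Theorem~\ref{T_env} to $(\ell_n)$. The function $b$ is Borel and finitely valid, so it is an e-variable by \eqref{eq_star}. Moreover $b\ge\lim_\Ucal\ell_n\ge1-\gamma$. Hence $b_\Ucal=T(b)$ is nonnegative, is an e-variable, and dominates $T(\lim_\Ucal\ell_n)$. Together with Lemma~\ref{L_dom}, this proves \ref{m2}.

The functions $b_\Ucal$ form a complete class. View $\theta=(W_j)_{j\in\N}$ as a point of $\Omega^\N$, and put $\sup\emptyset=0$. The class is then parameterized by the Borel map
\[
F(\theta,x)=\Big(T\big(\inf_j\sup_{n\in W_j}\ell_n(x)\big)\Big)^+.
\]
This proves \ref{m3}.

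Now fix $\Q$ and $\varepsilon$. For $\Ucal\in\Kcal$, the sets $\{T(\sup_{n\in W_j}\ell_n)>b_\Ucal+\varepsilon\}$ decrease to the empty set. Choose $j$ for which this set has $\Q$-measure less than $\varepsilon$, call the set $A_\Ucal$, and put $W_\Ucal=W_j$. The open sets $\{\Vcal\colon W_\Ucal\in\Vcal\}$ cover $\Kcal$, so finitely many of them do. Any $h\in\Ecal$ is dominated by $T(\lim_\Vcal\ell_n)$ for some $\Vcal\in\Kcal$. For one of the finitely many $\Ucal$ we have $W_\Ucal\in\Vcal$, and then
\[
h\le T\Big(\sup_{n\in W_\Ucal}\ell_n\Big)\le b_\Ucal+\varepsilon\quad\text{on }\Xcal\setminus A_\Ucal.
\]
This proves \ref{m4}.

\smallskip
\ref{m4}$\Rightarrow$\ref{m5}: The ergodic theorem, applied along a maximizing sequence of e-variables, gives $\liminf_nG_M(\emp)\ge G_M(\Q)$. For the reverse inequality, take $\varepsilon\in(0,1)$ and the covering in \ref{m4}. Let $c_j$ equal $M$ on $A_j$ and $(b_j+\varepsilon)\wedge M$ elsewhere. Then $G_M(\emp)\le\max_j\emp(\log c_j)$, which converges almost surely to $\max_j\Q(\log c_j)$. Since $(b_j+\varepsilon)/(1+\varepsilon)$ is an e-variable,
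\[
\Q(\log c_j)\le\Q\big(\log((b_j+\varepsilon)\wedge M)\big)+\varepsilon\log\frac M\varepsilon\le G_M(\Q)+\log(1+\varepsilon)+\varepsilon\log\frac M\varepsilon.
\]
Let $\varepsilon\to0$ along a sequence.

\smallskip
\ref{m5}$\Rightarrow$\ref{m1}: Jensen's inequality gives $G_2(\mu)=0$ for $\mu\in\Pcal$. Apply Lemma~\ref{L_pinsker}.

\smallskip
\ref{m5}$\Rightarrow$\ref{m6}$\Rightarrow$\ref{m1}, for exact $\Phi$: Enumerate the e-variables in Lemma~\ref{L_exact} as $f_1,f_2,\ldots$ and form the usual mixture $Y_n=\sum_j2^{-j}\prod_{i\le n}f_j(X_i)$. This is a supermartingale under every null. By the strong law and Lemma~\ref{L_exact}, $\liminf_n\frac1n\log Y_n\ge G_M(\Q)$ for i.i.d.\ data from $\Q$, so \ref{m5} gives \ref{m6}. Conversely, an e-process is almost surely bounded under the null by Ville's inequality. Thus \ref{m6} gives $G_2(\emp)\to0$ under the null, and Lemma~\ref{L_pinsker} gives \ref{m1}.
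\end{proof}

\section{Representation, admissibility and optimality}\label{S_rep}

An e-variable $h$ is \emph{admissible} if every e-variable that dominates it quasi-surely equals it quasi-surely. We also use the Borel function
\[
H=\gamma^{-1}\sup_n\ell_n.
\]
Taking $\Q=\delta_x$ in \eqref{eq_reg} shows that $H$ dominates every e-variable when $\Phi$ is regular.

\begin{theorem}\label{T_rep}
Let $\Phi$ be regular and $\Pcal$ empirically stable.
\begin{enumerate}
\item\label{r1} Every member of the set $\Acal$ in \eqref{eq_A} is dominated by an e-variable. A nonnegative Borel function is an e-variable if and only if it is dominated by a member of $\Acal$.
\item\label{r2} The maximal elements of $\Acal$ are Borel. They are admissible e-variables and form a complete class.
\item\label{r3} Every sequence of e-variables has a subsequence whose pointwise upper limit is an e-variable.
\item\label{r4} Let $\Qcal\subset\Mcal_1$ and $\chi\colon\Qcal\to\R$ be arbitrary. Let $U\colon[0,\infty]\to[-\infty,\infty]$ be nondecreasing and upper semicontinuous, with $\Q(U(H)^+)<\infty$ for all $\Q\in\Qcal$. Then $\inf_{\Q\in\Qcal}\{\Q(U(h))-\chi(\Q)\}$ attains its supremum over $h\in\Ecal$.
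\end{enumerate}
\end{theorem}

\begin{proof}
\ref{r1}: The first statement was shown in the proof of Theorem~\ref{T_main}. The second follows from it and Lemma~\ref{L_dom}.

\ref{r2}: The supremum of a chain in $\Acal$ is its pointwise limit, and so belongs to $\Acal$. By Zorn's lemma, every member of $\Acal$ lies below a maximal one. Let $f$ be maximal. By \ref{r1}, $f\le b\le f'$ for some $b\in\Ecal$ and $f'\in\Acal$, so $f=b\in\Ecal$. If $h\in\Ecal$ dominates $f$ quasi-surely, then $h\vee f$ is an e-variable. It lies below a member of $\Acal$, and maximality forces $h\vee f=f$. Thus $h=f$ quasi-surely.

\ref{r3}: Apply Theorem~\ref{T_env} with a nonprincipal ultrafilter, and choose $n_1<n_2<\cdots$ with $n_j\in W_j$. Then $\limsup_jh_{n_j}\le b$, and $b\in\Ecal$ by \eqref{eq_star}.

\ref{r4}: By \ref{r3}, there is a maximizing sequence $(h_j)$ with $h^*=\limsup_jh_j\in\Ecal$. The assumptions on $U$ give $\limsup_jU(h_j)\le U(h^*)$ and $U(h_j)\le U(H)^+$. By Fatou's lemma, $\Q(U(h^*))\ge\limsup_j\Q(U(h_j))$ for every $\Q\in\Qcal$. Subtracting $\chi(\Q)$ and taking the infimum shows that $h^*$ is optimal.
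\end{proof}

\begin{remark}
Both assumptions are necessary for \ref{r1}. If every e-variable is dominated by a member of $\Acal$, evaluating on a finite set gives \eqref{eq_reg}. If, in addition, every member of $\Acal$ is dominated by an e-variable, Lemma~\ref{L_dom} gives condition \ref{m2} of Theorem~\ref{T_main}.
\end{remark}

\begin{remark}
The objectives in \ref{r4} are of the form considered by \citet[Section~7]{LRR}. For logarithmic utility and bounded e-variables, \citet{RLRR} identify the optimal value for arbitrary hypotheses. Part \ref{r4} concerns attainment by a Borel e-variable, and needs no compactness or domination of the alternative.
\end{remark}

\section{Empirical likelihood}\label{S_EL}

Without the cap, the growth rate in hindsight is a likelihood ratio statistic:
\begin{equation}\label{eq_KL}
G_\infty(\emp)=\inf_{\mu\in\Pcal}\KL(\emp\,\|\,\mu).
\end{equation}
It differs from Owen's statistic in that $\mu$ may put mass outside the sample. We recall the proof of this well-known duality. The inequality ``$\le$'' is Jensen's. If some sample point is negligible, both sides are infinite. Otherwise let $A$ be the set of sample points, and let $\nu^*$ maximize $\emp(\log\nu)$ over the closure of the convex set $\{\mu|_A\colon\mu\in\Pcal\}\subset[0,1]^A$. The first-order condition says that $(\emp/\nu^*)\bm1_A$ is an e-variable, which gives ``$\ge$''.

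If \eqref{eq_KL} tends to zero almost surely under every null, then $\Pcal$ is empirically stable by Lemma~\ref{L_pinsker}. Consistency under the null therefore has the following stronger consequences.

\begin{theorem}\label{T_EL}
Let $\Phi$ be regular and $\Pcal$ empirically stable.
\begin{enumerate}
\item\label{e1} For every stationary ergodic sequence whose marginal $\Q$ satisfies $\Q(\log H)<\infty$, we have $G_\infty(\emp)\to G_\infty(\Q)$ almost surely.
\item\label{e2} For i.i.d.\ data from $\mu\in\Pcal$ with $\mu(H^\theta)<\infty$ for all $\theta\in(0,1)$, and every $t>0$,
\[
\limsup_{n\to\infty}\frac1n\log\P\big(G_\infty(\emp)\ge t\big)\le-t.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{e1}: We have $G_M(\emp)\le G_\infty(\emp)\le G_M(\emp)+\emp(\log^+(H/M))$. Let $n\to\infty$, using Theorem~\ref{T_main}\ref{m5} and the ergodic theorem. Then let $M\to\infty$.

\ref{e2}: Fix $\theta\in(0,1)$ and $\eta>0$. Take the covering of Theorem~\ref{T_main}\ref{m4} for $\mu$ and $\varepsilon$, with $N$ members. Let $c_j$ equal $H$ on $A_j$ and $b_j+\varepsilon$ elsewhere. If $\varepsilon$ is small enough, then
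\[
\mu(c_j^\theta)\le(1+\varepsilon)^\theta+\mu(H^\theta\bm1_{A_j})\le1+\eta\quad\text{for all }j.
\]
Every e-variable lies below some $c_j$, so $\exp(n\theta G_\infty(\emp))\le\sum_j\prod_{i\le n}c_j(X_i)^\theta$. By Markov's inequality the probability is at most $N(1+\eta)^ne^{-n\theta t}$. Let $n\to\infty$, then $\eta\to0$ and $\theta\to1$.
\end{proof}

\section{Three classes of examples}\label{S_ex}

\begin{example}[Neighborhoods]
Let $D(\mu)=\sup_m\mu(f_m)$, where the Borel functions $f_m$ are uniformly bounded below. Let $\Pcal=\{\mu\colon D(\mu)\le r\}$, and assume $D(\nu_0)<r$ for some $\nu_0$. The constraints $f_m-r$ are regular by Lemma~\ref{L_CQ}\ref{CQ_1}. If $\limsup_nD(\emp)\le r$ almost surely under every null, then mixing $\emp$ with a vanishing amount of $\nu_0$ gives a member of $\Pcal$. Consistency of the plug-in estimator of $D$ thus suffices for Theorems~\ref{T_rep} and~\ref{T_EL}. Balls of positive radius in the Kolmogorov or bounded Lipschitz distance on $\R^d$ are of this kind.
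\end{example}

\begin{example}[Portfolios and mixture models]
Let $p_1,p_2,\ldots$ be arbitrary Borel functions with values in $[0,\infty)$, and adjoin to $\Xcal$ a point where they all vanish. The constraints $p_m-1$ are exact by Lemma~\ref{L_CQ}\ref{CQ_1}. The elementary e-variables are the convex combinations of $1,p_1,p_2,\ldots$, and by Lemma~\ref{L_exact} they determine $G_M$.

If the $p_m$ are asset returns, Theorem~\ref{T_main} says exactly when a universal portfolio in the sense of \ref{m6} exists for countably many assets. If they are likelihood ratios, $G_M(\emp)$ is the maximized capped log-likelihood of a mixture model. The implication \ref{m5}$\Rightarrow$\ref{m4} then says that the finite covering in Wald's consistency proof is necessary, if this quantity is to have the correct limit under every data distribution.
\end{example}

\begin{example}[Finitely generated hypotheses]\label{ex_finite}
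Let $g=(g_1,\ldots,g_d)$. We use two results of \citet{LRR}. By their Theorem~3.1, each e-variable is quasi-surely dominated by $1+\pi\cdot g$ for some $\pi$ in $\Pi=\{\pi\in\R^d_+\colon1+\pi\cdot g\ge0\text{ quasi-surely}\}$. By their Lemma~9.3, the means of finitely many integrable functions can be matched by a finitely supported distribution. The first result gives a parameterized complete class. The second, applied to $g$ and $u\wedge M$, shows that finitely valid Borel functions $u$ are e-variables. So \ref{m3} of Theorem~\ref{T_main} holds.

Exactness can be arranged by adding redundant constraints. Let $C=\cone(g(\Xcal))+\R^d_+$. A point $x$ is charged by a finitely supported null if and only if $g(x)$ lies in the linear space $C\cap(-C)$. The remaining points form a Borel set $N$, which is negligible by the same Lemma~9.3. Add the constraints $\bm1_N$ and $(1+\pi\cdot g)^+-1$, for $\pi$ in a countable dense subset of $\Pi$. If $\Q(N)>0$, the left-hand side of \eqref{eq_reg} is infinite. If $\Q(N)=0$, then \eqref{eq_reg} with $\gamma=1$ follows from Theorem~3.1 there and Fatou's lemma. Hence $\Pcal$ is empirically stable.
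\end{example}

\section{Sub-$\psi$ processes}\label{S_psi}

Let $\psi\ge0$ be a closed convex function with $\psi(0)=0$, whose effective domain is an interval with endpoints $0$ and $\lambda_{\max}\in(0,\infty]$. Write $\psi^*$ for its convex conjugate and $\Lambda=[0,\lambda_{\max}]$. For a nonempty Borel set $I\subset(0,\infty)$, put
\[
\Xcal=\{(s,v)\in\R\times I\colon\psi^*(s/v)<\infty\},\qquad h_\lambda(s,v)=e^{\lambda s-\psi(\lambda)v}.
\]
At each point of $\Xcal$ the exponent is concave in $\lambda$ and bounded above. Hence $\lambda\mapsto h_\lambda(s,v)$ extends to a finite continuous function on $\Lambda$. Let $\Phi$ consist of $h_\lambda-1$ for rational $\lambda\in(0,\lambda_{\max})$. By Fatou's lemma, $h_\lambda\in\Ecal$ for all $\lambda\in\Lambda$.

\begin{theorem}\label{T_psi}
The set $\Phi$ is exact and $\Pcal$ is empirically stable. Every finitely valid function is dominated by $\int_\Lambda h_\lambda\,\pi(d\lambda)$ for some probability measure $\pi$ on $\Lambda$.
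\end{theorem}

\begin{proof}
Let $\Q\in\Mcal_1$ satisfy $L=\sup_{\ell\in\Ecal_\Phi}\Q(\ell)<\infty$. Fix $\varepsilon\in(0,1)$, $M>0$ and $v_0\in I$. Let $\nu$ be the restriction of $(1-\varepsilon)\Q/L$ to $\{s\le M\}$, and put $m=1-\nu(\Xcal)\ge\varepsilon$. Choose $\lambda_0>0$ small, and then $y>0$ large, so that
\[
(1-\varepsilon)e^{\lambda_0M}+e^{-\lambda_0y}\le1.
\]
Set $\mu=\nu+m\delta_{(-y,v_0)}$ and let $\lambda\in(0,\lambda_{\max})$ be rational. If $\lambda\le\lambda_0$, then $\mu(h_\lambda)\le(1-m)e^{\lambda M}+me^{-\lambda y}\le1$, by convexity in $\lambda$. If $\lambda>\lambda_0$, then $\mu(h_\lambda)\le1-\varepsilon+e^{-\lambda_0y}\le1$. Thus $\mu\in\Pcal$, and $\nu(h)\le1$ for all $h\in\Ecal$. Letting $M\to\infty$ and $\varepsilon\to0$ gives $\Q(h)\le L$, which is exactness.

If $1+\sum_j\pi_j(h_{\lambda_j}-1)$ is elementary, sending $s\to-\infty$ shows that $\sum_j\pi_j\le1$. The function is therefore a mixture, with the remaining mass at $\lambda=0$. The mixtures form a pointwise compact set, being a continuous image of the probability measures on $\Lambda$. They thus include $\Acal$, and Lemma~\ref{L_dom} gives the last claim. Mixtures are e-variables by Tonelli's theorem, so \ref{m2} of Theorem~\ref{T_main} holds.
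\end{proof}

With $I=\{1\}$ this gives a short proof of the description of $\Ecal$ in \citet[Theorem~4.3]{LRR}. They conjecture that minimal complete classes exist without the additional assumptions of their Theorem~6.5. By their Lemma~6.2, this amounts to completeness of the admissible e-variables. It therefore follows from Theorem~\ref{T_rep}\ref{r2}, both here and in Example~\ref{ex_finite}.

With $I=(0,\infty)$ we obtain a converse to the method of mixtures \citep{Rob}. Following \citet{How}, call an adapted process $(S_t,V_t)_{t\ge0}$ in discrete time, with $S_0=V_0=0$ and $V_t\ge0$, \emph{sub-$\psi$} if for every $\lambda\in[0,\lambda_{\max})$ the process $e^{\lambda S_t-\psi(\lambda)V_t}$ is dominated by a supermartingale starting at one. By Fatou's lemma, such a process almost surely lies in $\Xcal$ whenever $V_t>0$. \citet{How} show that sub-Gaussian mixture boundaries cannot be uniformly improved. The next result shows, for every $\psi$ as above, that no other boundaries are needed.

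\begin{corollary}\label{C_boundary}
Let $B\subset\Xcal$ be Borel and $\alpha\in(0,1)$. Every sub-$\psi$ process enters $B$ with probability at most $\alpha$ if and only if there is a probability measure $\pi$ on $\Lambda$ with
\[
\int_\Lambda h_\lambda(s,v)\,\pi(d\lambda)\ge\frac1\alpha\quad\text{for all }(s,v)\in B.
\]
\end{corollary}

\begin{proof}
For $\mu\in\Pcal$, the process that jumps at time one to a point with law $\mu$ and stays there is sub-$\psi$. The bound on the entrance probability thus makes $\bm1_B/\alpha$ an e-variable, and Theorem~\ref{T_psi} provides $\pi$. Conversely, let $\tau$ be the entrance time. By optional stopping and Fatou's lemma, $h_\lambda(S_\tau,V_\tau)\bm1_{\{\tau<\infty\}}$ has mean at most one for all $\lambda\in\Lambda$. Integrating against $\pi$ gives $\P(\tau<\infty)\le\alpha$.
\end{proof}

\section{Sub-Gaussian vectors}\label{S_subG}

Let $\Xcal=\R^d$, and let $\Pcal$ consist of the laws with $\int e^{\lambda\cdot x}\mu(dx)\le e^{|\lambda|^2/2}$ for all $\lambda\in\R^d$. This hypothesis is generated by the functions $g_\lambda(x)=e^{\lambda\cdot x-|\lambda|^2/2}-1$ for nonzero $\lambda$ with rational coordinates. In contrast to the one-sided case, the set $\Acal$ now contains more than exponential mixtures, and the representation takes a L\'evy--Khintchine form. Define
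\[
k_\lambda(x)=\frac{e^{\lambda\cdot x}-1-\lambda\cdot x}{e^{|\lambda|^2/2}-1},\qquad\lambda\ne0.
\]

\begin{theorem}\label{T_subG}
The sub-Gaussian hypothesis is empirically stable. Its admissible e-variables are exactly the nonnegative functions of the form
\begin{equation}\label{eq_LK}
h(x)=a+v\cdot x+x^\top\!Ax+\int_{\R^d\setminus\{0\}}k_\lambda(x)\,\rho(d\lambda),
\end{equation}
where $a\ge0$, $v\in\R^d$, $A$ is positive semidefinite, $\rho$ is a positive measure, and $a+\tr A+\rho(\R^d\setminus\{0\})=1$. Every e-variable is dominated by one of them.
\end{theorem}

\begin{proof}
The sum of the $g_\lambda$ over the coordinate vectors and their negatives has compact sublevel sets. So $\Phi$ is exact by Lemma~\ref{L_CQ}\ref{CQ_2}.

Write $\lambda=r\theta$ with $|\theta|=1$. For fixed $x$, the function $k_{r\theta}(x)\ge0$ extends continuously to the compact space $D=[0,\infty]\times S^{d-1}$. Its value is $(\theta\cdot x)^2$ at $r=0$, and zero at $r=\infty$. The identity
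\[
g_\lambda(x)=(1-e^{-|\lambda|^2/2})(k_\lambda(x)-1)+e^{-|\lambda|^2/2}\,\lambda\cdot x
\]
shows that every elementary e-variable has the form
\begin{equation}\label{eq_LK2}
1-\rho(D)+v\cdot x+\int_Dk_{r\theta}(x)\,\rho(dr,d\theta)
\end{equation}
for a finite positive measure $\rho$. Suppose such a function is nonnegative. Evaluating at $x=0$ gives $\rho(D)\le1$, and evaluating at the coordinate vectors and their negatives then bounds $v$. The nonnegative functions \eqref{eq_LK2} are thus a continuous image of a compact parameter set, so they include $\Acal$. The part of $\rho$ at $r=0$ contributes a quadratic form whose trace is its mass. Transferring the mass at $r=\infty$ to the constant term only increases the function. By Lemma~\ref{L_dom}, every $u\in\Ebar$ is dominated by a function \eqref{eq_LK}.

Each $\mu\in\Pcal$ has mean zero, since Jensen's inequality gives $\mu(\lambda\cdot x)\le|\lambda|^2/2$ for all $\lambda$. Hence $\mu(k_\lambda)\le1$, and $\mu((\theta\cdot x)^2)\le1$ by Fatou's lemma. Nonnegative functions \eqref{eq_LK} are therefore e-variables. This verifies \ref{m2} of Theorem~\ref{T_main}.

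All e-variables are finite, so only the empty set is negligible. An admissible e-variable thus equals the function \eqref{eq_LK} that dominates it. Conversely, the functions \eqref{eq_LK} are finite and convex, hence continuous, and they have mean one under the standard Gaussian law. None of them can dominate a different one, so the nonnegative ones are admissible.
\end{proof}

For example, $|x|^2/d$ is admissible and vanishes at the origin, so no mixture of the functions $1+g_\lambda$ dominates it. In dimension one, \citet{RM} construct admissible sub-Gaussian e-variables with a linear term, and the admissibility argument by continuity and Gaussian mean one appears there.

The representation also gives $H(x)\le C_de^{|x|^2/2}$ for a constant $C_d$. Averaging the constraints over a Gaussian $\lambda$ gives $\mu(e^{\theta|x|^2/2})\le(1-\theta)^{-d/2}$ for $\theta\in(0,1)$. Theorem~\ref{T_EL} thus applies to every null and to every ergodic alternative with finite second moments.

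\section{Summary and open problems}\label{S_sum}

For a regular countable constraint set, the e-variables are described by pointwise limits of conic combinations exactly when samples from the null cannot be overfitted. The proof identifies the two ways in which this can fail. Either validity cannot be checked on finite sets, as for a continuous simple null, or there is a free family, as for the symmetric distributions. Such hypotheses may still have useful descriptions of another kind, such as likelihood ratios or orbit averages.

Our results are qualitative. It would be valuable to know how a uniform rate for $\dtv(\emp,\Pcal)$ is reflected in the geometry of $\Acal$, and whether it determines the optimal regret in condition \ref{m6}.

A second problem is to characterize the existence of a parameterized complete class on its own. The absence of a free family is necessary, but free families involve only atoms. For hypotheses whose members are atomless, a different obstruction is needed.

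Finally, convexity enters when we average the measures of a free family to obtain a null distribution. Models with nuisance parameters, such as overidentified moment models, are not convex. We do not know whether consistency of empirical likelihood forces compactness there as well.

\appendix
\section{Some results from descriptive set theory and topology}\label{S_app}

\subsection{Standard Borel spaces}

The following facts can be found in \citet{Kec}, in Sections~17.E, 13.A, 24 and 15.B respectively.

\begin{theorem}\label{T_DST}
\begin{enumerate}
\item If $\Xcal$ is standard Borel, so is $\Mcal_1$. The maps $(\mu,x)\mapsto\mu(\{x\})$ and $\mu\mapsto\mu(f)$, for Borel $f\ge0$, are Borel.
\item\label{D2} Let $Z$ be a Borel subset of a standard Borel space, and let countably many Borel subsets of $Z$ be given. There is a Polish topology on $Z$ that generates its Borel sets and makes all the given sets open.
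\item\label{D3} A class of maps $\Omega\to\{1,\ldots,k\}$ that contains the continuous maps and is closed under pointwise limits of sequences contains all Borel maps.
\item\label{D4} Every nonempty standard Borel space is the image of $\Omega$ under a Borel map.
\end{enumerate}
\end{theorem}

\subsection{Ultrafilters}\label{S_ultra}

An ultrafilter on $\N$ is a family of nonempty subsets that is closed under finite intersections and supersets, and contains every set or its complement. It is nonprincipal if all its members are infinite. The ultrafilters form a compact space, in which the sets $\{\Ucal\colon W\in\Ucal\}$, $W\subset\N$, are open. A sequence $(y_n)$ in a compact Hausdorff space has a unique limit $\lim_\Ucal y_n$ along each ultrafilter. This limit lies in the closure of $\{y_n\colon n\in W\}$ for every $W\in\Ucal$. The map $\Ucal\mapsto\lim_\Ucal y_n$ is continuous, and its range is the closure of $\{y_n\colon n\in\N\}$.

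\end{document}
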